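# Identifying outliers in the extremes: validity, oracle power and the price of an unknown tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which extreme observations can be declared outliers, with control of false discoveries, when the clean data are i.i.d. from an unknown distribution and there is no reference sample. The outliers are arbitrary, apart from a known bound $M=o(n)$ on their number. Under regular variation alone, a rule built on the trimmed Hill estimator asymptotically controls the false discovery proportion. When the number of outliers diverges, it matches the Benjamini–Hochberg oracle up to any prescribed relative loss $\varepsilon>0$ in level and any prescribed fraction $\varepsilon$ of the outliers. No valid rule does this throughout a von Mises class with extreme value index $\xi\le0$, even if $\xi$ is known. For von Mises distributions and outliers above an intermediate quantile, we determine the factor by which the required number of outliers exceeds the oracle's. It is a constant for $\xi>0$, an explicit diverging factor for $\xi=0$ (logarithmic for Gaussian data), and an arbitrarily small but positive power for $-1<\xi<0$. For $\xi\le-1$, nearly the whole budget $M$ is necessary. The lower bounds hold wherever the validity of a rule is locally uniform, which is automatic at generic distributions.

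## 1 Introduction

Deciding whether the largest values in a sample are errors or real extremes is an old statistical problem. It looks hardest for heavy-tailed data, where very large values are expected. We show that, relative to what could be done if the clean distribution were known, heavy tails are the easiest case.

Suppose that the clean observations are i.i.d. with
$$\bar F(x):=1-F(x)=\ell(x)x^{-1/\xi},\tag{1.1}$$
where $\xi>0$ and $\ell$ is slowly varying. Let $X_{(1)}\ge\dots\ge X_{(n)}$ be the observed, possibly corrupted, sample. Bhattacharya, Kallitsis and Stoev [7, 8] introduced the *trimmed Hill estimator*
$$\widehat\xi_{k_0,k}=\frac1{k-k_0}\sum_{i=k_0+1}^k i\log\frac{X_{(i)}}{X_{(i+1)}}\tag{1.2}$$
and used it to test the top spacings, one at a time, for outliers. Bhattacharya and Beirlant [6] extended the test to all max-domains of attraction; see [3, 21] for related methods. The guarantees in [6, 7, 8] concern the level of the tests and, outside the Pareto model, require second order conditions. Power is examined by simulation. This leaves open which outliers can be identified at all from an extreme value assumption.

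In the language of multiple testing, this is Efron's problem of an empirical null [12]. The usual benchmark is the *oracle* that applies the Benjamini–Hochberg (BH) procedure [5] with the true $F$. For a Gaussian null with unknown mean and variance, Roquain and Verzelen [20] located the limit of mimicking the oracle at $n/\log n$ outliers; see [10] for one-sided contamination. Nonparametric guarantees are available with a symmetric null [1, 2] or a clean reference sample [4, 18]. We assume none of these.

In Section 2 we test blocks of spacings, allowing for the fact that the clean rank of an observation is unknown. This yields simultaneous upper bounds on the number of genuine points above each order statistic. Under (1.1) alone, the resulting rule is valid against arbitrary outliers and matches the oracle up to a prescribed tolerance (Theorem 2.2). The criterion of [20] has no such fixed tolerance, but here it cannot be avoided (Proposition 3.7).

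In Section 3 we allow any extreme value index $\xi\in\mathbb R$, under the von Mises condition. Suppose that a rule must remain valid with up to $M$ outliers, and that in fact $m$ outliers lie above a level $t$. Put $j=n\bar F(t)$, assume $\log n\le j=o(M)$, and define $u$ by $n\bar F(u)=M$. The oracle finds the outliers once $m/j$ exceeds a constant. Theorems 3.4 and 3.5 give the ratio needed when $F$ is unknown.

| Index | Ratio $m/j$ needed |
|---|---|
| $\xi>0$ | of order $1$ |
| $\xi=0$ | of order $(t-u)F'(t)/\bar F(t)$, which diverges |
| $-1<\xi<0$ | $(M/j)^\delta$ suffices for any fixed $\delta>0$, but $(M/j)^{o(1)}$ does not |
| $\xi=-1$ | at least $(M/j)^{1-o(1)}$ |
| $\xi<-1$ | at least of order $M/j$ |

The lower bounds apply to every rule whose false discovery rate is controlled, at a level below $1/2$, locally uniformly around $F$. By Baire's theorem, pointwise control implies locally uniform control at generic $F$. Hence the oracle can be matched on a whole von Mises class exactly when $\xi>0$ (Theorem 2.2 and Corollary 3.6).

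Several ingredients come from earlier work. Control of false discoveries through a confidence envelope follows [15], and the use of all blocks of spacings is in the spirit of [11]. Taking the best of many conservative estimates of a null count also underlies min-Storey estimators [14]. The device of giving one mixture two decompositions into null and outliers was used for false discovery lower bounds in [20]. Our main task there is to construct a second null that stays in the same domain of attraction. Section 4 discusses limitations, and all proofs are in the Appendix.

## 2 Outlier Identification for Heavy Tails

### 2.1 The contamination model

Throughout, $M=M_n$ is a known integer with $M\to\infty$ and $M/n\to0$.

**Definition 2.1.** An *$M$-contamination* of $F$ starts from a *clean* i.i.d. sample $X_1^0,\dots,X^0_{n_0}$ from $F$, where $n-M\le n_0\le n$. Its $k_0\ge0$ largest members are deleted, and $m=n-n_0+k_0\le M$ arbitrary values are added. Both $k_0$ and the added values may depend on the clean sample. The added values are the *outliers*, and the surviving clean values are *genuine*.

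Taking $n_0=n$ covers the perturbations of the top order statistics in [7]. Taking $k_0=0$ and conditioning on the labels covers Huber's model $(1-\pi)F+\pi H$ [17] with $\pi\le M/(2n)$, up to an event of vanishing probability. Our limits hold along arbitrary sequences of contaminations, and hence uniformly over them.

A *rule* flags a subset $R$ of the observations. Its false discovery proportion FDP is the number of genuine points in $R$ divided by $|R|\vee1$, and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$. With $p(x)=\mathbb P(X_1^0\ge x)$, the BH oracle at level $\alpha$ flags the top
$$r^*(\alpha)=\max\{r: np(X_{(r)})\le\alpha r\}$$
observations. Here and below, $\max\emptyset=0$.

### 2.2 Testing blocks of spacings

Fix $\alpha,q\in(0,1)$ and an integer $k$. For integers $v,l\ge1$, put
$$q_{v,l}=\frac q{v(v+1)l(l+1)},$$
and let $\tau_{v,l}$ be the upper $q_{v,l}$-quantile of $-\log B$, where $B\sim\mathrm{Beta}(v,l)$. The variable $-\log B$ is distributed as the gap between the $v$-th and $(v+l)$-th largest points of a standard exponential sample.

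Suppose that $v$ clean points are at least $X_{(r)}$. Adding outliers can only shorten the block of $l$ spacings just below $X_{(r)}$. A long block is therefore evidence against a large $v$. Given statistics $D_{r,l}(v)$ that measure this block on the exponential scale, define
$$\begin{aligned}\widehat V_r&=\max\{1\le v\le2k:\ D_{r,l}(v)\le\tau_{v,l}\text{ for all }1\le l\le k-r\},\\ \widehat r&=\max\{1\le r<k:\ \widehat V_r\le\alpha r\}.\end{aligned}\tag{2.1}$$
We flag all observations that are at least $X_{(\widehat r)}$. Nothing is flagged if $\widehat r=0$ or if the statistics are undefined.

Let $V_r$ be the number of genuine observations that are at least $X_{(r)}$, and let
$$\mathcal C=\{V_r\le\widehat V_r\text{ for all }1\le r<k\}.$$
On $\mathcal C$ we have $\mathrm{FDP}\le\alpha$.

**Rule A.** Take $k$ with $k/M\to\infty$ and $k/n\to0$, fix $\eta\in(0,1)$, and use (2.1) with
$$D_{r,l}(v)=\frac{1}{(1+\eta)\widehat\xi_{k,2k}}\log\frac{X_{(r)}}{X_{(r+l)}}-\eta .$$

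The sequential test of [7] is based on the analogous comparisons with $l=1$ and $v=r$.

### 2.3 Validity and oracle power

**Theorem 2.2.** *Let $F$ satisfy (1.1), and apply Rule A to any $M$-contamination of $F$.*

*(i) $\liminf\mathbb P(\mathcal C)\ge1-q$. Hence $\limsup\mathbb P(\mathrm{FDP}>\alpha)\le q$ and $\limsup\mathrm{FDR}\le\alpha+q$.*

*(ii) Let $\varepsilon\in(0,1)$ and $\eta\le\varepsilon/\{4+2\log(3/(\alpha\varepsilon^2))\}$. Write $r^*=r^*((1-\varepsilon)\alpha)$. For every sequence $r_n\to\infty$,*
$$\mathbb P\big(\widehat r<r^*\ \text{ and }\ r^*\ge\max(\varepsilon m,r_n)\big)\to0 .$$

*(iii) If all outliers exceed some $t_n$ with $n\bar F(t_n)\to0$, then all of them are flagged with probability tending to one, whatever their number.*

Section 5.2 contains the proof. By (ii), when $m\to\infty$ the rule misses at most $\varepsilon m$ of the oracle's discoveries, with probability tending to one. Its tuning does not depend on $\xi$, $\ell$ or $m$. The distribution $F$ may be discrete, and $\ell$ may vary arbitrarily slowly.

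## 3 Optimality and the Price of an Unknown Tail

### 3.1 Von Mises classes and stable rules

Let $Q(s)=F^{-1}(1-1/s)$ and $U(y)=Q(e^y)$. For $\xi\in\mathbb R$, write $F\in\mathcal V_\xi$ if, on some half-line $[y_0,\infty)$ with $y_0>0$, the function $U$ is $C^2$, $U'>0$, and the *local index* satisfies
$$g(y):=U''(y)/U'(y)\to\xi\qquad(y\to\infty).$$
The *scale function* $a=\bar F/F'$ obeys $a(U(y))=U'(y)$ and $a'(U(y))=g(y)$. So this is the classical von Mises condition for the max-domain of attraction with index $\xi$ [16, Theorem 1.1.8]. For $\xi>0$ it implies (1.1).

Fix any such $y_0$. For a bounded measurable function $b$ on $[y_0,\infty)$, let $F_b$ be the distribution with
$$U_b=U\ \text{ on }(0,y_0],\qquad U_b'(y)=U'(y)\exp\Big(\int_{y_0}^yb\Big)\ \text{ for } y\ge y_0 .$$
Its local index is $g+b$. Let $C_0$ be the Banach space of continuous functions on $[y_0,\infty)$ that vanish at infinity, with the supremum norm. If $b\in C_0$, then $F_b\in\mathcal V_\xi$.

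For a given rule, let $\mathcal R_n(F)$ be the supremum of its FDR over the Huber models $(1-\pi)F+\pi H$ with $\pi\le M/(2n)$.

**Definition 3.1.** A rule is *$\alpha$-valid at $F$* if $\limsup\mathcal R_n(F)\le\alpha$. It is *$\alpha$-stable at $F$* if for every $\delta>0$ there are $\omega>0$ and $N$ such that $\mathcal R_n(F_b)\le\alpha+\delta$ whenever $n\ge N$, $b\in C_0$ and $\|b\|\le\omega$.

A lower bound at a prescribed $F$ needs some such uniformity, since a rule could be tailored to that $F$. At generic distributions, uniformity is automatic.

**Proposition 3.2.** *Suppose that a rule is $\alpha$-valid at every member of $\mathcal V_\xi$. Then, for each $F\in\mathcal V_\xi$, it is $\alpha$-stable at $F_b$ for all $b$ in a dense $G_\delta$ subset of $C_0$.*

### 3.2 Upper bounds

The next two rules use (2.1) with $k=8M$. The first shifts the data by an order statistic, as in [13].

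**Rule B.** Let $z=X_{(4k+1)}$, and let $\widetilde\xi$ be the statistic $\widehat\xi_{k,2k}$ computed from the values $X_{(i)}-z$. Put
$$D_{r,l}(v)=\frac1{6\widetilde\xi}\log\frac{X_{(r)}-z}{X_{(r+l)}-z}.$$

**Rule C.** Fix $\eta\in(0,1)$. With $k'=\lceil\sqrt{nM}\rceil$, let
$$\xi^P=\log_2\frac{X_{(k')}-X_{(2k')}}{X_{(2k')}-X_{(4k')}}$$
be Pickands' estimator [19], and let $\beta=(1-\eta)|\xi^P|$. Put
$$D_{r,l}(v)=\frac{X_{(r)}-X_{(r+l)}}{10\,(X_{(k+1)}-X_{(2k+1)})}\Big(\frac k{v+l+\log k}\Big)^{\beta}.$$

**Theorem 3.3 (validity).** *The following hold for arbitrary $M$-contaminations.*

*(i) Let $n\ge36M$. Suppose that on $[\log(n/(35M)),\infty)$ the function $U$ is $C^2$, $U'>0$ and $\sup g-\inf g\le1$. Then Rule B satisfies*
$$\mathbb P(\mathcal C)\ge1-q-6e^{-M/68}.$$
*In particular, it is $(\alpha+q)$-stable at every $F\in\mathcal V_\xi$, for every $\xi\in\mathbb R$.*

*(ii) Let $F\in\mathcal V_\xi$ with $-1<\xi<0$. Then Rule C satisfies $\liminf\mathbb P(\mathcal C)\ge1-q$, uniformly over $F_b$ with $b$ in a neighbourhood of $0$ in $C_0$. In particular, it is $(\alpha+q)$-stable at $F$.*

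To describe power, let $t=t_n$ be a level with $1\le j:=n\bar F(t)=o(M)$, and put
$$u=Q(n/M),\qquad L=\log(M/j),\qquad\Lambda=\frac{t-u}{a(t)}.$$
With $y_2=\log(n/j)$ we have
$$\Lambda=\int_0^L\exp\Big(-\int_{y_2-s}^{y_2}g\Big)\,ds.\tag{3.1}$$
Thus $\Lambda\to1/\xi$ if $\xi>0$, and $\Lambda\to\infty$ if $\xi\le0$. If $\xi=0$, then also $\Lambda=e^{o(L)}$. For example, $\Lambda=L$ for exponential data, $\Lambda\asymp L$ for Gaussian data, and $\Lambda\asymp\min(L,\sqrt{y_2})$ for lognormal data.

**Theorem 3.4 (power).** *Let $F\in\mathcal V_\xi$ and $\log n\le j=o(M)$. Consider any $M$-contamination with at least $m_n$ outliers, all exceeding $t$. With probability tending to one, all outliers are flagged:*

*(i) by Rule B, if $m_n\ge Cj\Lambda/\alpha$, where $C$ depends only on $\xi$;*

*(ii) by Rule C, if $-1<\xi<0$, $m_n\ge j(M/j)^\delta$ for some fixed $\delta\in(0,1)$, and $\eta\le\delta(1+\xi)$.*

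In the same situation the oracle needs only $m_n\ge j/\alpha$.

### 3.3 Lower bounds

The next result applies to all rules, including those that know $\xi$, $t$ and $m_n$.

**Theorem 3.5.** *Let a rule be $\alpha$-stable at $F\in\mathcal V_\xi$, let $1\le j=o(M)$, and let $\delta\in(0,1)$. There is $c>0$ with the following property. If*
$$0<m_n\le\begin{cases}c\,j\Lambda,&\xi\ge0,\\ j(M/j)^c,&-1<\xi<0,\\ j(M/j)^{1-\delta},&\xi=-1,\\ cM,&\xi<-1,\end{cases}\tag{3.2}$$
*then there are distributions $H_n$ on $(t,\infty)$ such that, for i.i.d. data from $(1-m_n/n)F+(m_n/n)H_n$,*
$$\limsup\mathbb P(R\ne\emptyset)\le2(\alpha+\delta).$$

For $\xi\ge0$ and FDR levels below $1/2$, the identification boundary is therefore
$$m_n\asymp j\Lambda=nF'(t)(t-u),$$
in the range of $j$ covered by Theorem 3.4. Rule B attains it without knowing $\xi$. The oracle boundary is $n\bar F(t)$, and the two have the same order only when $\xi>0$.

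**Corollary 3.6.** *Let $\xi\le0$, and let a rule be $\alpha$-valid at every member of $\mathcal V_\xi$. Then there are $F\in\mathcal V_\xi$ and Huber contaminations of $F$, with a diverging but $o(M)$ expected number of outliers, under which:*

- *the BH oracle at any fixed level flags all outliers with probability tending to one;*
- *the rule flags nothing with probability at least $1-2\alpha-o(1)$.*

The mechanism is the following. For $\xi>0$, the local scale $a(x)\sim\xi x$ is fixed by the position $x$, so outliers cannot disguise it. For $\xi\le0$, another clean distribution can thin out early and then spread out again. If outliers fill the thinned part, the largest genuine observations look like a detached group. A rule that flags such a group under $F$ makes false discoveries under the other distribution.

Finally, no single valid rule satisfies the conclusion of Theorem 2.2(ii) for all $\varepsilon$ and all $F$. This follows from Proposition 3.2 and the next result.

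**Proposition 3.7.** *Let a rule be $\alpha$-stable at $F\in\mathcal V_\xi$ with $\xi>0$, and let $\alpha',\delta\in(0,1)$. There are $c>0$ and Huber contaminations of $F$ with $\pi=M/(4n)$ under which $\mathbb P(r^*(\alpha')\ge cM)\to1$, while $\limsup\mathbb P(R\ne\emptyset)\le\alpha+\delta$.*

The results of this section are proved in Section 5.3.

## 4 Discussion

Regular variation is enough to identify outliers nearly as well as if the clean distribution were known. For the other domains of attraction the corresponding statement fails, and Theorems 3.4 and 3.5 quantify the loss.

The results have several limits. We assume independent clean data and a known bound $M$. The power statements are asymptotic, the constants in Rules B and C are conservative, and we report no simulations. Theorem 3.4 does not cover $j<\log n$, and for $\xi\le-1$ the table gives only lower bounds. The lower bounds also use the requirement that a rule stay valid when outliers are interleaved with genuine points. They do not apply if the outliers are known to be exactly the top order statistics.

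## 5 Appendix

### 5.1 Auxiliary Lemmas

Write $X_i^0=U(Y_i)$ with $Y_i$ i.i.d. standard exponential, and order both samples decreasingly. We abbreviate "with probability tending to one" to w.h.p.

**Lemma 5.1.** *For every $i_n\to\infty$,*
$$\max_{i_n\le i\le n_0}|Y_{(i)}-\log(n/i)|\stackrel{P}{\to}0.\tag{5.1}$$
*The event $\mathcal E=\{Y_{(v)}-Y_{(v+l)}\le\tau_{v,l}\text{ whenever }v+l\le n_0\}$ has probability at least $1-q$. For every $\vartheta\in(0,1)$,*
$$\tau_{v,l}\le\frac1{1-\vartheta}\sum_{i=v}^{v+l-1}\frac1i+\frac{\log(1/q_{v,l})}{\vartheta v}.\tag{5.2}$$

*Proof.* Let $\Gamma_i=E_1+\dots+E_i$ with i.i.d. standard exponential $E_i$. The vector $(e^{-Y_{(i)}})_i$ is distributed as $(\Gamma_i/\Gamma_{n_0+1})_i$. So (5.1) follows from the strong law and $n_0/n\to1$.

The same representation gives $e^{-(Y_{(v)}-Y_{(v+l)})}\sim\mathrm{Beta}(v,l)$. Since $\sum_{v,l}q_{v,l}=q$, a union bound gives the claim on $\mathcal E$.

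By Rényi's representation, $Y_{(v)}-Y_{(v+l)}$ is distributed as $S=\sum_{i=v}^{v+l-1}E_i/i$. We have
$$\log\mathbb Ee^{\vartheta vS}=-\sum_i\log\Big(1-\frac{\vartheta v}i\Big)\le\frac{\vartheta v}{1-\vartheta}\sum_i\frac1i,$$
and Markov's inequality gives (5.2). ∎

**Lemma 5.2.** *For every $M$-contamination, whenever the indices make sense,*
$$X^0_{(i+M)}\le X_{(i)}\le X^0_{(i-m)}.\tag{5.3}$$
*Moreover, suppose $V_r\ge1$, and let $v$ be the number of clean points, deleted or not, that are at least $X_{(r)}$. Then $V_r\le v$ and, for $l\ge1$ with $v+l\le n_0$,*
$$X^0_{(v+l)}\le X_{(r+l)}\le X_{(r)}\le X^0_{(v)}.\tag{5.4}$$

*Proof.* At least $i-m$ of the top $i$ observations are genuine. The clean points of ranks $k_0+1,\dots,k_0+i$ are observed, and $k_0\le M$. These two facts give (5.3).

If $V_r\ge1$, every deleted point is at least $X_{(r)}$. So the clean points of ranks $v+1,\dots,v+l$, which are smaller than $X_{(r)}$, are all observed. Together with the top $r$ observations, they form $r+l$ observations that are at least $X^0_{(v+l)}$. This is the first inequality in (5.4). The remaining claims follow from the definitions. ∎

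Consequently, $\mathcal C$ holds on $\mathcal E$ provided that, for every $r<k$ with $V_r\ge1$ and the corresponding $v$,
$$v\le2k\quad\text{and}\quad D_{r,l}(v)\le Y_{(v)}-Y_{(v+l)}\ \text{ for }1\le l\le k-r.\tag{5.5}$$

**Lemma 5.3.** *Fix $n$. If the functions $b_i$ are uniformly bounded and $b_i\to b$ almost everywhere, then $\mathcal R_n(F_{b_i})\to\mathcal R_n(F_b)$.*

*Proof.* By dominated convergence, $U'_{b_i}\to U_b'$ locally uniformly. The density of $F_b$ at $U_b(y)$ is $e^{-y}/U_b'(y)$, so the densities converge at every point of $U_b((y_0,\infty))$. The distributions agree on $(-\infty,U(y_0)]$, so Scheffé's lemma gives convergence in total variation. Coupling the genuine observations shows that $|\mathcal R_n(F)-\mathcal R_n(G)|\le n\,d_{TV}(F,G)$ for all $F,G$. ∎

Inequalities between distributions below are inequalities between measures.

**Lemma 5.4.** *Let $\pi\le\bar\pi:=M/(2n)$ and $P=(1-\pi)F+\pi H$. Suppose that a distribution $G$ satisfies $\pi H\le G$ and $(1-\bar\pi)G\le P$. Then, for i.i.d. data from $P$ and any rule,*
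$$(1-\bar\pi)\,\mathbb P(R\ne\emptyset)\le\mathcal R_n(F)+\mathcal R_n(G).$$

*Proof.* The law $P$ is a Huber contamination of both $F$ and $G$. Given the data, $X_i$ is genuine with probability $\lambda_F(X_i)$ in the first model and $\lambda_G(X_i)$ in the second, where
$$\lambda_F=(1-\pi)\frac{dF}{dP},\qquad\lambda_G=(1-\bar\pi)\frac{dG}{dP}.$$
Since $\pi H\le G$, we have $\lambda_F+\lambda_G\ge1-\bar\pi$. The sum of the two false discovery rates is therefore
$$\mathbb E\Big[\frac1{|R|\vee1}\sum_{i\in R}(\lambda_F+\lambda_G)(X_i)\Big]\ge(1-\bar\pi)\,\mathbb P(R\ne\emptyset).\qquad∎$$

### 5.2 Proofs for Section 2

**Proof of Theorem 2.2.** Under (1.1), $Q$ is regularly varying with index $\xi$. We use two standard consequences [9, Theorems 1.5.2 and 1.5.6]. First,
$$\log U(y+s)-\log U(y)\to\xi s\quad\text{as }y\to\infty,\text{ locally uniformly in }s.\tag{5.6}$$
Second, for each $\kappa>0$ and all sufficiently large $y$,
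$$\log U(y+s)-\log U(y)\le(\xi+\kappa)s+\kappa\quad\text{for all }s\ge0.\tag{5.7}$$

By (5.1), (5.3), (5.6) and $M=o(k)$, uniformly in $k\le i\le2k+1$,
$$X_{(i)}=(1+o_P(1))\,Q(n/k)\,(k/i)^\xi .$$
The same holds for $X^0_{(i)}$. Summation by parts in (1.2) gives
$$\widehat\xi_{k,2k}=\log\frac{X_{(k+1)}}{X_{(2k+1)}}+\frac1k\sum_{i=k+1}^{2k}\log\frac{X_{(i)}}{X_{(2k+1)}}\stackrel{P}{\to}\xi\log2+\xi\int_1^2\log\frac2s\,ds=\xi .$$

(i) W.h.p. $X_{(k)}>X^0_{(2k)}$, so every $v$ in (5.5) is less than $2k$. Put $\kappa=\eta\xi/2$. W.h.p. $(1+\eta)\widehat\xi_{k,2k}\ge\xi+\kappa$, and (5.7) applies to all $y\ge Y_{(3k)}$. Then (5.4) gives
$$D_{r,l}(v)\le\frac{(\xi+\kappa)(Y_{(v)}-Y_{(v+l)})+\kappa}{\xi+\kappa}-\eta\le Y_{(v)}-Y_{(v+l)}.$$
Thus (5.5) holds w.h.p., which proves (i).

(ii) Put $\alpha'=(1-\varepsilon)\alpha$ and $r=r^*$. We first show that $r\le M/(1-\alpha)$ w.h.p. Otherwise at least $r-M>\alpha r$ clean points are at least $X_{(r)}$. Each of them satisfies $e^{-Y_i}\le p(X_i^0)\le\alpha'r/n$. Hence $Y_{(\lceil\alpha r\rceil)}\ge\log(n/(\alpha'r))$. Since $\alpha'<\alpha$ and $M\to\infty$, this event has vanishing probability by (5.1).

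Now work on the event $\max(\varepsilon m,r_n)\le r\le M/(1-\alpha)$. All error terms below are uniform in $r$. Let $K=\lceil2/\varepsilon^2\rceil\le3/\varepsilon^2$ and $l=(K-1)r$. For large $n$ we have $r+l=Kr\le k$.

The inequality $np(X_{(r)})\le\alpha'r$ implies $X_{(r)}\ge Q(n/(\alpha'r))$. Also $Kr-m\ge(1-\varepsilon/2)Kr$. So (5.1), (5.3) and (5.6) give
$$\log\frac{X_{(r)}}{X_{(Kr)}}\ge\xi\log\frac{(1-\varepsilon/2)K}{(1-\varepsilon)\alpha}-o_P(1).$$
We have $\log\frac{1-\varepsilon/2}{1-\varepsilon}>\varepsilon/2$, and the choice of $\eta$ ensures $\eta\{\log(K/\alpha)+2\}\le\varepsilon/2$. Hence there is a constant $\kappa'>0$ such that, w.h.p.,
$$D_{r,l}(v)\ge\log(K/\alpha)+\kappa'.$$

On the other hand, for $v>\alpha r$ we have $l\le Kv/\alpha$ and
$$\sum_{i=v}^{v+l-1}\frac1i\le\frac1v+\log\Big(1+\frac lv\Big)\le\frac1v+\log\frac K\alpha .$$
Applying (5.2) with arbitrarily small fixed $\vartheta$ gives $\sup_{v>\alpha r}\tau_{v,l}\le\log(K/\alpha)+o(1)$. So every $v>\alpha r$ is excluded in (2.1). Therefore $\widehat V_r\le\alpha r$ and $\widehat r\ge r$.

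(iii) For each fixed $A>0$, regular variation gives $\mathbb P(X^0_{(1)}>t_n/A)\le n\bar F(t_n/A)\to0$. If $m\ge1$, the outliers are thus w.h.p. the top $m$ observations, and $X_{(m)}/X_{(m+1)}\to\infty$ in probability. By (5.2), $\sup_v\tau_{v,1}<\infty$. Hence $\widehat V_m=0$ and $\widehat r\ge m$ w.h.p. ∎

### 5.3 Proofs for Section 3

**Proof of Proposition 3.2.** By Lemma 5.3, the sets
$$A_{N,i}=\{b\in C_0:\mathcal R_n(F_b)\le\alpha+1/i\text{ for all }n\ge N\}$$
are closed. For each $i$, their union over $N$ is $C_0$. By Baire's theorem, the union $O_i$ of their interiors is open and dense. Since $(F_b)_{b'}=F_{b+b'}$, the rule is $\alpha$-stable at $F_b$ for every $b\in\bigcap_iO_i$. ∎

**Proof of Theorem 3.3.** (i) For $i=1,2,4$, relation (5.3) places $X_{(ik+1)}$ between the clean order statistics of ranks $(8i\pm1)M+1$. Apply Chernoff's bound to the six binomial counts of exceedances with means $(8i\pm2)M$. Outside an event of probability $6e^{-M/68}$,
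$$X_{(ik+1)}=U(s_i),\qquad(8i-2)M\le n_0e^{-s_i}\le(8i+2)M,\qquad i=1,2,4.\tag{5.8}$$
Work on this event. Then $s_4\ge\log(n/(35M))$ and
$$s_1-s_2>\tfrac13,\qquad s_2-s_4>\tfrac12,\qquad s_1-s_4<2.$$

For $y>s_4$ put $\psi(y)=U'(y)/(U(y)-z)$. The weights $i/k$ in $\widetilde\xi$ lie in $[1,2]$, so
$$\int_{s_2}^{s_1}\psi\le\widetilde\xi\le2\int_{s_2}^{s_1}\psi.\tag{5.9}$$
Hence $\psi(y')\le3\widetilde\xi$ for some $y'\in[s_2,s_1]$.

Let $g_-$ and $g_+$ be the infimum and supremum of $g$ on $[s_4,\infty)$. Then
$$\frac1{\psi(y')}=\int_{s_4}^{y'}\frac{U'(s)}{U'(y')}\,ds\le\int_0^2e^{-g_-s}\,ds.$$
For real $x$, we have $2/\int_0^2e^{-xs}ds=x+x\coth x\ge x+1$, with the obvious interpretation at $x=0$. It follows that $2\psi(y')\ge g_-+1\ge g_+$. Finally, $\psi'=\psi(g-\psi)$, so $\psi$ decreases whenever it exceeds $g_+$. Therefore
$$\psi(y)\le\max\{\psi(y'),g_+\}\le6\widetilde\xi\qquad(y\ge s_1).$$

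Take $r,v,l$ as in (5.5). Almost surely there are no ties among the clean points above $z$, so $v\le r+M\le2k$. By (5.4), we can write $X_{(r+l)}=U(y)$ and $X_{(r)}=U(\bar y)$ with
$$\max(s_1,Y_{(v+l)})\le y\le\bar y\le Y_{(v)}.$$
Then $D_{r,l}(v)=(6\widetilde\xi)^{-1}\int_y^{\bar y}\psi\le\bar y-y$, which proves (5.5).

If $F\in\mathcal V_\xi$, the hypotheses hold for all large $n$ simultaneously for all $F_b$ with $b\in C_0$ and $\|b\|\le1/3$. This gives stability.

(ii) Let $\|b\|\le\omega:=\min\{\eta|\xi|/4,(1+\xi)/2\}$. In this part $U$ and $g$ refer to $F_b$, and all error terms are uniform in $b$.

The ratio $U'(y+\log2)/U'(y)$ lies between $2^{\inf g}$ and $2^{\sup g}$, the extrema being taken over $[y,\infty)$. Since $M=o(k')$ and $k'=o(n)$, relations (5.1) and (5.3) give
$$|\xi^P-\xi|\le\|b\|+o_P(1).\tag{5.10}$$
Now $(1-\eta)(|\xi|+\omega)<|\xi|-\omega$. So w.h.p. (5.8) holds and $-1\le g\le-\beta\le0$ on $[s_4,\infty)$. In particular, $U'$ is nonincreasing there, and
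$$U'(s_1)\le3(X_{(k+1)}-X_{(2k+1)}).$$
By (5.1) and monotonicity in $i$, w.h.p. we also have $n_0e^{-Y_{(i)}}\le2(i+\log k)$ for all $i\le2k$.

Take $r,v,l$ as in (5.5), so that $v\le r+M$. Put $i'=v+l+\log k$ and $y''=\log(n_0/(2i'))$. For large $n$ we have $i'\le5k/4$ and $s_4\le y''\le Y_{(v+l)}$. Moreover, $x:=e^{s_1-y''}\le8i'/(3k)$. The bounds on $g$ give
$$U'(y'')\le U'(s_1)\max(x,x^\beta)\le10\,(X_{(k+1)}-X_{(2k+1)})\,(i'/k)^\beta .$$
By (5.4), $X_{(r)}-X_{(r+l)}\le U'(y'')(Y_{(v)}-Y_{(v+l)})$. This proves (5.5). ∎

**Proof of Theorem 3.4.** Here $c$ and $C$ denote positive constants that depend only on $\xi$, and $n$ is large.

Let $r$ be the number of observations above $t$, let $\bar F(t')=2j/n$, and let $l=\lceil3j\rceil$. W.h.p. (5.8) holds and fewer than $l$ clean points exceed $t'$. On this event,
$$r\ge m_n,\qquad r+l\le M+2l<k,\qquad X_{(r+l)}\le t'<t<X_{(r)}.$$
Since $g\to\xi$, the function $U'$ changes by a bounded factor over intervals of bounded length in the tail. In particular, $t-t'\ge c\,a(t)$. Also, (5.2) with $\vartheta=1/2$ and $j\ge\log n$ give
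$$\tau_{v,l}\le Cj/v\qquad(1\le v\le2k).\tag{5.11}$$
It suffices to show that $\widehat V_r\le\alpha r$.

(i) By (5.9) and $s_2-s_4>1/2$, we have $\widetilde\xi\le C$. Also $u-z\le Ca(u)\le C(t-u)$. Hence
$$D_{r,l}(v)\ge c\log\frac{t-z}{t'-z}\ge c\,\frac{t-t'}{t-z}\ge\frac c\Lambda .$$
By (5.11), $\widehat V_r\le Cj\Lambda$. This is at most $\alpha r$ under the hypothesis.

(ii) We have $X_{(k+1)}-X_{(2k+1)}\le Ca(u)$ and $a(t)=a(u)e^{(\xi+o(1))L}$. By (5.10) with $b=0$, $\beta\to(1-\eta)|\xi|$ in probability. If $\alpha r<v\le2k$, then $v\ge\alpha je^{\delta L}\ge j$, so $v+l+\log k\le Cv$. Therefore
$$\frac{D_{r,l}(v)}{\tau_{v,l}}\ge c\Big(\frac vj\Big)^{1-\beta}e^{(\beta+\xi+o(1))L}\ge c\,\alpha\exp\big\{[\delta(1+\xi)-\eta|\xi|+o_P(1)]L\big\}.$$
The right side does not depend on $v$. It diverges because $\eta\le\delta(1+\xi)$ and $|\xi|<1$. So all such $v$ are excluded w.h.p. ∎

**Proof of Theorem 3.5.** Choose $\omega\in(0,1)$ such that
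$$\mathcal R_n(F_b)\le\alpha+\delta\tag{5.12}$$
for all large $n$ and all $b\in C_0$ with $\|b\|\le2\omega$. If $\xi\ne-1$, also require $\omega<|1+\xi|$. By Lemma 5.3, (5.12) extends to all piecewise continuous $b$ with $\|b\|\le2\omega$.

Write $m=m_n$ and $\pi=m/n$. Below, $n$ is large, and constants may depend on $F$, $y_0$ and $\omega$. If $c$ is small, (3.2) implies $m\le M/4$.

If $m\le j$, apply Lemma 5.4 with $G=F$ and with $H$ equal to $F$ conditioned on $(t,\infty)$. This also settles the case $\xi>0$, because there $\Lambda\to1/\xi$.

So assume that $\xi\le0$ and $m>j$. We construct $G=F_b$, with $b$ piecewise continuous and $\|b\|\le2\omega$, such that
$$\bar G(t)=\frac mn,\qquad G\le\Big(1+\frac M{4n}\Big)F\ \text{ on }(-\infty,t].\tag{5.13}$$
Given such a $G$, let $H$ be $G$ conditioned on $(t,\infty)$, and let $P=(1-\pi)F+\pi H$. Then $\pi H$ is the restriction of $G$ to $(t,\infty)$. Hence $\pi H\le G$ everywhere, and $G\le P$ on $(t,\infty)$. On $(-\infty,t]$,
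$$\Big(1-\frac M{2n}\Big)G\le\Big(1-\frac M{4n}\Big)F\le P.$$
Lemma 5.4 and (5.12) then prove the theorem.

*Step 1: parametrization.* Put $y_1=\log(n/M)$ and $y_2=\log(n/j)$. Thus $U(y_1)=u$, $U(y_2)=t$ and $y_2-y_1=L\to\infty$.

Let $G=F$ on $(-\infty,U(y_0)]$. On $[U(y_0),t]$, specify $G$ by the ratio $\rho(y)=a_G(U(y))/a(U(y))$ of the two scale functions. The function $\rho$ will be positive, continuous and piecewise $C^1$, with $\rho(y_0)=1$. Beyond $t$, continue $G$ with continuous scale function and constant local index $\xi$.

Let $W(y)$ be the ratio $\bar G/\bar F$, let $w(y)$ be the density ratio $dG/dF$, and let $\gamma(y)$ be the local index $a_G'$, all evaluated at $U(y)$. Differentiation gives
$$\gamma=\rho'+\rho g,\qquad(\log W)'=1-\frac1\rho,\qquad w=\frac W\rho,\qquad(\log w)'=1+g-\frac{1+\gamma}\rho.\tag{5.14}$$
Condition (5.13) says that $W(y_2)=m/j$ and $w\le1+M/(4n)$ on $[y_0,y_2]$.

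Fix
$$0<\theta\le\min\Big\{\frac\omega{4+4\|g\|},\ \frac{e^{-y_0-1}}8\Big\}.$$
We define $G$ in three phases. The last begins at a time $\sigma$ chosen in Step 5.

*Step 2: the phase $[y_0,y_1]$.* Let $\chi$ be smooth, zero near $y_0$ and one on $[y_0+1,\infty)$, with $0\le\chi'\le2$. Set
$$W(y)=1-\theta\chi(y)e^{y-y_1}.$$
By (5.14),
$$w=W-W'=1+\theta\chi'(y)e^{y-y_1}\le1+\frac M{4n},\qquad\rho=\frac Ww .$$
On $[y_0,y_0+1]$, we have $\gamma-g\to0$ uniformly. On $[y_0+1,y_1]$, we have $\rho=W$ and $\gamma=g-\theta e^{y-y_1}(1+g)$. So $|\gamma-g|\le\omega/4+o(1)$ in this phase. At its end, $\rho(y_1)=W(y_1)=1-\theta$ and $w(y_1)=1$.

*Step 3: thinning on $[y_1,\sigma]$.*

If $\xi<0$, keep $\rho=1-\theta$. Then $\gamma=(1-\theta)g$ and
$$(\log W)'=(\log w)'=-\frac\theta{1-\theta}.$$
In this case put $\sigma_1=y_2$.

If $\xi=0$, keep $\gamma=-\theta/2$. Since $g$ is uniformly small on $[y_1,\infty)$, (5.14) shows that $\rho$ decreases and that
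$$(\log w)'\le1+g-\frac{1-\theta/2}{1-\theta}<0.$$
The scale $a_G$ is linear and would vanish at the point
$$U(\sigma_1):=u+2(1-\theta)a(u)/\theta.$$
Since $g\to0$, we have $\sigma_1-y_1\to2(1-\theta)/\theta$. In particular $\sigma_1<y_2$, and $\bar F$ and $a$ change by bounded factors on $[u,U(\sigma_1)]$. The quantity $\zeta=\bar G(U(y))/\bar G(u)$ decreases to zero as $y\uparrow\sigma_1$, and $a_G(U(y))=a_G(u)\zeta^{\theta/2}$. Therefore
$$W\asymp\zeta,\qquad\rho\asymp\zeta^{\theta/2},\qquad w\asymp\zeta^{1-\theta/2}.$$

In both cases, $w$ decreases from $1$ and equals $e^{-2/\omega}$ at some time $\sigma_0<\sigma_1$. We have $\sigma_0-y_1=O(1)$, and both $W(\sigma_0)$ and $\rho(\sigma_0)$ are bounded away from zero. We restrict $\sigma$ to $[\sigma_0,\sigma_1)$.

*Step 4: spreading on $[\sigma,y_2]$.* Keep $\gamma=\xi+\omega$, so that
$$\rho'=\omega+(1-\rho)\xi+\rho(\xi-g).$$
The right side is at least $\omega/2$ whenever $\rho(\sigma)\le\rho\le2$. For $\xi<0$, this uses $\rho(\sigma)=1-\theta$ and $\theta|\xi|\le\omega/4$.

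The phase therefore consists of an *initial stretch* of length at most $4/\omega$, on which $\rho\le2$ is increasing, followed by a possibly empty *final stretch*, on which $\rho\ge2$. On the initial stretch, $(\log w)'=1-1/\rho-\rho'/\rho\le1/2$, so
$$w\le e^{2/\omega}w(\sigma)\le1.$$
On the final stretch, $(\log W)'\ge1/2$.

If $\xi<0$, then on the final stretch we also have
$$(\log\rho)'=\frac{\xi+\omega}\rho-g\ge\frac{|\xi|}3.\tag{5.15}$$
In that case $\int_\sigma^{y_2}dy/\rho=O(1)$, uniformly in $\sigma$. Since $-\log\bar G(U(y))$ has derivative $1/\rho$,
$$\log\frac M{n\bar G(t)}=\frac{\sigma-y_1}{1-\theta}+O(1)\qquad(\xi<0).\tag{5.16}$$

*Step 5: the choice of $\sigma$.* For fixed $n$, the value $W(y_2)=n\bar G(t)/j$ is continuous in $\sigma$. It is less than one when $\sigma$ is close to $\sigma_1$. For $\xi<0$ this holds because $W\le1-\theta$ during thinning. For $\xi=0$ it holds because $\bar G(t)\le\bar G(U(\sigma))\to0$ as $\sigma\uparrow\sigma_1$.

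Now consider $\sigma=\sigma_0$.

- If $\xi=0$, then $W$ is bounded away from zero at the end of the initial stretch, which occurs at time $y_1+O(1)$. Hence $W(y_2)\ge c'e^{L/2}$ for a constant $c'>0$. This exceeds $m/j$, since $\Lambda=e^{o(L)}$.
- If $\xi<0$, then (5.16) gives $n\bar G(t)\ge c'M$. This exceeds $m$ by (3.2), provided $c$ is small.

By the intermediate value theorem, we can choose $\sigma$ so that $W(y_2)=m/j$.

*Step 6: $w\le1$ on the final stretch.* There,
$$(\log w)'=1+g-\frac{1+\xi+\omega}\rho,\qquad\rho\ge2.$$

If $\xi>-1$, this derivative is at least $(1+\xi-\omega)/2-o(1)>0$. So it suffices to bound $w(y_2)=m/(j\rho(y_2))$.

- For $\xi=0$, we have $U(\sigma)-u\le2a(u)/\theta=o(t-u)$. Hence $a_G(t)\ge\omega(t-U(\sigma))\ge\omega(t-u)/2$, that is, $\rho(y_2)\ge\omega\Lambda/2$. So $w(y_2)\le1$ if $c\le\omega/2$.
- For $-1<\xi<0$, relation (5.16) and $m>j$ give $y_2-\sigma\ge\theta L-O(1)$. By (5.15), $\log\rho(y_2)\ge|\xi|\theta L/3-O(1)$. So $w(y_2)\le1$ if $c\le|\xi|\theta/4$.

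If $\xi=-1$, then $(\log w)'\le o(1)$ throughout $[\sigma,y_2]$. By Step 3 and (5.16),
$$\log w(\sigma)=-\theta\log(M/m)+O(1)\le-\theta\delta L+O(1).$$
Hence $\log w\le-\theta\delta L+o(L)<0$.

If $\xi<-1$, then $(\log w)'\le(1+\xi)/2+o(1)<0$ on the final stretch. So $w$ stays below its value at the end of the initial stretch, which is at most one.

This proves (5.13).

*Step 7: $G$ is close to $F$.* Let $\phi(y)=y-\log W(y)=-\log\bar G(U(y))$. Then $G=F_b$, where
$$b(\phi(y))=\gamma(y)-g(\phi(y))\quad(y_0\le y\le y_2),$$
and $b=\xi-g$ beyond $\phi(y_2)$. This function is piecewise continuous.

On $[y_0,y_1]$ we have $\phi(y)\ge y$, and $\phi(y)-y\to0$ uniformly on bounded sets. Since $g$ is continuous and has a limit, $g(\phi(y))-g(y)\to0$ uniformly on $[y_0,y_1]$. Step 2 then gives $|b|\le\omega/4+o(1)$ on $[y_0,\phi(y_1)]$.

After $y_1$, we have $|\gamma-\xi|\le\omega$ and $\phi\ge y_1\to\infty$. So $|b|\le\omega+o(1)$ on the remaining range. Thus $\|b\|\le2\omega$, as required. ∎

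**Proof of Corollary 3.6.** By Proposition 3.2, the rule is $\alpha$-stable at some $F\in\mathcal V_\xi$. Take $j=1$ and $m_n=\min(\Lambda,L)^{1/2}$. Then $m_n\to\infty$ by (3.1), and (3.2) eventually holds for every fixed $c>0$ and $\delta\in(0,1)$. Apply Theorem 3.5 and let $\delta\to0$ slowly with $n$. This gives contaminations with $\limsup\mathbb P(R\ne\emptyset)\le2\alpha$.

The number $r$ of observations above $t$ diverges in probability, while $np(X_{(r)})\le1$. So the oracle flags all of them w.h.p. ∎

**Proof of Proposition 3.7.** Choose $\omega$ and $\theta$ as in the proof of Theorem 3.5. Use Step 2 with $\theta$ replaced by $-\theta$, and then keep $\rho=1+\theta$ on $[y_1,\infty)$. As in Step 7, the resulting distribution is $G=F_b$ with $b$ piecewise continuous and $\|b\|\le2\omega$. By (5.12), an uncontaminated sample from $G$ satisfies $\mathbb P(R\ne\emptyset)\le\alpha+\delta$ for large $n$.

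On the other hand, $w\ge1-M/(4n)$ everywhere. So $G$ is also a Huber contamination of $F$ with $\pi=M/(4n)$. After $y_1$ we have $(\log W)'=\theta/(1+\theta)$, so $W(y_1+T)=2/\alpha'$ for some constant $T$. The number $r$ of observations above $U(y_1+T)$ is $(2/\alpha')Me^{-T}(1+o_P(1))$, while $np(X_{(r)})\le Me^{-T}$. Hence $r^*(\alpha')\ge r\ge Me^{-T}$ w.h.p. ∎
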